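\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\sfM}{\mathsf{M}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\zo}{\{-1,1\}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\miccond}{\mathit{MIC}_{\mathit{cond}}}

\title{Short Proofs of the Multi-pass Streaming Lower Bounds\\
for the Coin and Needle Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the two main lower bounds of Braverman,
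Garg, Li, Wang, Woodruff and Zhang (STOC 2024) for algorithms that make $k$
passes over $n$ random items with $s$ bits of memory.
\begin{enumerate}
\item Computing the majority of $n$ fair coins requires $ks=\Omega(\log n)$.
The original proof simulates the $k$ passes by one pass and then invokes the
one-pass theorem of Braverman, Garg and Woodruff. We replace both the simulation
and that theorem by one application of Hardy's inequality.
\item Detecting a random needle that is planted at rate $p$ in a uniform stream
requires $ksp^2n=\Omega(1)$. The original proof rests on the information
complexity of multiparty AND. We use Jensen's inequality instead, and bound the
advantage by $p\sqrt{2ksn}$ for every domain size.
\end{enumerate}
After two short shared lemmas, each proof takes about a page. Neither needs a
multi-pass information complexity measure.
\end{abstract}

\section{Introduction}\label{sec:intro}

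Memory lower bounds for streams of independent samples become harder to prove
when the algorithm may read the stream again, because the samples are no longer
independent given what it remembers from earlier passes. Braverman, Garg, Li,
Wang, Woodruff and Zhang~\cite{BGL24} addressed this with a multi-pass
information complexity measure, and used the measure to settle two basic
problems. This paper proves both of their lower bounds directly.

\paragraph{Coin Problem.}
The stream consists of $n$ independent uniform signs, and the algorithm has to
report the sign of their sum. A counter does so with $O(\log n)$ bits.
Braverman, Garg and Woodruff~\cite{BGW20} showed that this is optimal for one
pass and success probability $0.999$. The bound $\Omega((\log n)/k)$ for $k$
passes was obtained in~\cite{BGL24} by a reduction to an information-cost form
of the one-pass theorem, so its full proof spans both papers. Diddapur and
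Sawettamalya~\cite{DS26} recently gave a much simpler two-player argument, but
it yields only $\Omega(\log\log n)$ for one pass.

\paragraph{Needle problem.}
The algorithm has to tell apart two distributions on $[t]^n$.
\begin{itemize}
\item Under $\bD_0$, the $n$ items are independent and uniform.
\item Under $\bD_1$, a uniform needle $\alpha\in[t]$ is drawn, and every item of
a uniform stream is overwritten by $\alpha$ independently with probability $p$.
\end{itemize}
This is the standard hard instance for estimating frequency moments in
random-order streams~\cite{AMOP08,CMVW16}. Lovett and Zhang~\cite{LZ23} proved
$ksp^2n=\Omega(1/\log n)$ for $t=\Omega(n^2)$, and~\cite{BGL24} proved
$ksp^2n=\Omega(1)$ for $t\ge 100n$. The latter proof passes from the multi-pass
measure to a communication problem called \textsf{MostlyEq}, and from there to
the lower bound of Gronemeier~\cite{Gro09} and Jayram~\cite{Jay09} for
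multiparty AND. Later work on learning problems~\cite{LWZ25}, planted
structures~\cite{GHPS26} and Bernoulli testing~\cite{KJ26} also combines the
multi-pass measure with a multiparty information lower bound.

\subsection{Our Contributions}

Our main contribution is the proofs. The statements come out slightly stronger
than the originals. They hold for algorithms that know the current position and
pass, and that are not charged for their randomness.

\subsubsection{The Coin Problem}

\begin{theorem}[Multi-Pass Coin Problem; cf.\ {\cite[Theorem 1.2]{BGL24}}]
\label{thm:coin}
If a $k$-pass algorithm with $s$ bits of memory computes the majority of $n$
independent uniform signs with probability at least $15/16$, then
$ks\ge(\ln n-8)/3200$. In particular, $s=\Omega((\log n)/k)$.
\end{theorem}

In case of a tie, either answer counts as correct. A few more lines give the
direct sum theorem, without the assumptions $k<\log n$ and $d<n^c$
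of~\cite{BGL24}.

\begin{theorem}[Direct Sum; cf.\ {\cite[Theorem 1.4]{BGL24}}]\label{thm:sum}
Let $d$ independent streams of $n$ uniform signs be interleaved in round-robin
order. Suppose that a $k$-pass algorithm with $s$ bits of memory receives a
uniform $h\in[d]$ after its last pass, and reports the majority of stream $h$
with probability at least $31/32$. Then $ks\ge d(\ln n-8)/6400$.
\end{theorem}

The round-robin order suffices for the applications in~\cite{BGL24} to norm
estimation, point queries, heavy hitters and sparse recovery. We do not treat
the other interleavings considered there. The information-cost form of the coin
bound \cite[Theorem 4.2]{BGL24} is not needed for our proofs, but it also
follows from them (Appendix~\ref{app:ic}).

\subsubsection{The Needle Problem}

The advantage of an algorithm $\sfM$ is
$\Adv(\bD_0,\bD_1)=\left|\Pr_{\bD_0}[\sfM\text{ outputs }1]
-\Pr_{\bD_1}[\sfM\text{ outputs }1]\right|$.

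\begin{theorem}[Multi-Pass Needle Problem; cf.\ {\cite[Theorem 1.9]{BGL24}}]
\label{thm:needle}
For all $n,t\ge1$ and $p\in[0,1]$, every $k$-pass algorithm with $s$ bits of
memory satisfies
\[
\Adv(\bD_0,\bD_1)\le p\sqrt{2ksn}.
\]
In particular, any constant advantage requires $ksp^2n=\Omega(1)$.
\end{theorem}

The original theorem assumes $t\ge100n$ and advantage close to $1$. The needle
algorithms of~\cite{BGL24} are outside the scope of this paper.

\subsection{Technical Overview}

Both proofs study the \emph{snapshot} $Z_j$, which lists the state of every pass
at its start and at position $j$. We use two facts about snapshots. First, $Z_j$
has only $2ks$ bits, yet together with the first $i$ items it determines $Z_i$.
Second, if we cut the stream into blocks and reveal the snapshots at the cuts,
the blocks stay independent.

\paragraph{The coin problem.}
The output of a majority algorithm explains a constant fraction of the variance
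of the sum. Variances of independent blocks add. So for every $\ell\ll n$, the
two snapshots around a typical window $(j-\ell,j]$ explain $\Omega(\ell)$ of the
variance of the sum in that window. Now let $\beta_i$ be the bias of coin $i$
given $Z_j$ and all earlier coins. By the first fact, this one sequence of
biases accounts for \emph{all} windows that end at $j$. Hence, on average over
$j$,
\[
\log n\;\lesssim\;\sum_{\ell\ll n}\frac{\ell}{\ell^2}
\;\lesssim\;\E\sum_{\ell}\Big(\frac{\beta_j+\dots+\beta_{j-\ell+1}}{\ell}\Big)^2
\;\le\;4\,\E\sum_i\beta_i^2\;\lesssim\;\Ent(Z_j)\;\lesssim\;ks .
\]
The third step is Hardy's inequality, and the fourth is Pinsker's inequality
with the chain rule. This replaces the one-pass simulation of~\cite{BGL24}, its
low-entropy counter for the input modifications, and the theorem
of~\cite{BGW20}.

\paragraph{The needle problem.}
Mark each position with probability $2p$, and plant the needle at each marked
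position with probability $1/2$. Cut the stream just before every mark. For a
fixed needle, the likelihood ratio of the snapshots at the cuts is a product
over the marks. Jensen's inequality then bounds the KL divergence between the
two cases by a sum with one term per mark. That term is the information about
the marked item in the snapshot at the next cut, given the earlier items. Two
given positions are both marked with probability $4p^2$, and each of the $n$
snapshots holds $2ks$ bits, so the expected sum is $O(ksp^2n)$.

\paragraph{Ideas taken from earlier work.}
Measuring progress by explained variance, and collecting information from
logarithmically many scales, go back to~\cite{BGW20}; see~\cite{BZ25} for
another multi-scale argument. The snapshot is a crossing sequence, and it is the
tuple of states that appears in the measure $\miccond$ of~\cite{BGL24}.
Lemma~\ref{lem:rect} is the classical rectangle property of protocols (see,
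e.g.,~\cite{BJKS04}), and Section~3 of~\cite{BGL24} contains relatives of both
of our shared lemmas. The random marking and the count of marked pairs are
from~\cite{BGL24}. To our knowledge, the new steps are the use of Hardy's
inequality (Lemma~\ref{lem:hardy}) and the direct likelihood-ratio estimate
(Lemma~\ref{lem:local}). The latter plays the role that distributed data
processing inequalities play in~\cite{BGM16,GHPS26}.

\subsection{Organization}

Section~\ref{sec:prelim} fixes the model and lists the textbook inequalities we
use. Section~\ref{sec:snap} proves the two facts about snapshots.
Sections~\ref{sec:coin} and~\ref{sec:needle} treat the coin and needle problems,
and can be read in either order.

\section{Preliminaries}\label{sec:prelim}

All random variables take finitely many values. We write $[n]=\{1,\dots,n\}$,
$X_{<i}=(X_1,\dots,X_{i-1})$ and $X_{(a,b]}=(X_{a+1},\dots,X_b)$.

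\paragraph{Basics of information theory.}
Entropy $\Ent$, mutual information $\I$ and divergence $\KL$ are measured in
nats. We use the chain rule, the data processing inequality, and Pinsker's
inequality, which says that $2(P(E)-Q(E))^2\le\KL(P\|Q)$ for every event $E$;
see~\cite{CT06}. Recall that $\I(Y;W)$ is the expected divergence of the law of
$Y$ given $W$ from the law of $Y$. So for a uniform sign $Y$ and any $W$,
Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
\E\big[\E[Y\mid W]^2\big]\le 2\,\I(Y;W).
\end{equation}

\paragraph{Multi-pass streaming algorithms.}
Let $k,s\ge1$. A deterministic $k$-pass algorithm $\sfM$ with $s$ bits of memory
is in state $\sfM_{(r,j)}\in\{0,1\}^s$ after reading $j$ items in pass $r$. The
state $\sfM_{(1,0)}$ is fixed, and
\[
\sfM_{(r,j)}=f_{(r,j)}\big(\sfM_{(r,j-1)},X_j\big),\qquad
\sfM_{(r+1,0)}=\sfM_{(r,n)}
\]
for arbitrary functions $f_{(r,j)}$. The output is a function of $\sfM_{(k,n)}$
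(and of the query, in Theorem~\ref{thm:sum}). A randomized algorithm is a
distribution over deterministic ones. Its randomness can be fixed without
lowering its success probability or its advantage, so \emph{we assume from now
on that $\sfM$ is deterministic}.

\paragraph{Hardy's inequality.}
For all real $x_1,\dots,x_L$,
\begin{equation}\label{eq:hardy}
\sum_{\ell=1}^L\Big(\frac{x_1+\dots+x_\ell}{\ell}\Big)^2
\le4\sum_{\ell=1}^Lx_\ell^2 .
\end{equation}
See \cite[Theorem 326]{HLP52}. The short classical proof is recalled in
Appendix~\ref{app:hardy}.

\section{Properties of Snapshots}\label{sec:snap}

Let the items $X_1,\dots,X_n$ be independent. Define
\[
Z_j=\big(\sfM_{(r,0)},\sfM_{(r,j)}\big)_{r\in[k]}\quad(0\le j\le n),
\qquad
c_{i,j}=\I(X_i;\,X_{<i},Z_j)\quad(1\le i\le j\le n).
\]
Note that $Z_n$ contains the final state.

\begin{lemma}\label{lem:budget}
\textup{(a)} For all $0\le i,j\le n$, the snapshot $Z_i$ is a function of
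$(X_1,\dots,X_i,Z_j)$.\\
\textup{(b)} For every $j\in[n]$, we have $\sum_{i\le j}c_{i,j}\le 2ks$.
\end{lemma}

\begin{proof}
For (a), read the starting state of each pass from $Z_j$ and run that pass on
$X_1,\dots,X_i$. For (b), independence gives $c_{i,j}=\I(X_i;Z_j\mid X_{<i})$.
By the chain rule, the sum equals $\I(X_1,\dots,X_j;Z_j)\le\Ent(Z_j)\le2ks$.
\end{proof}

\begin{lemma}\label{lem:rect}
Fix cuts $0=a_0<a_1<\dots<a_m=n$ and let $T=(Z_{a_0},\dots,Z_{a_m})$. Given $T$,
the blocks $X_{(a_{u-1},a_u]}$, $u\in[m]$, are independent. The law of block $u$
given $T$ equals its law given $(Z_{a_{u-1}},Z_{a_u})$.
\end{lemma}

\begin{proof}
Fix a value $\tau=(z_0,\dots,z_m)$ that $T$ takes with positive probability. Let
$R_u$ be the set of values of block $u$ that, in every pass, lead from the state
that $z_{u-1}$ prescribes at position $a_{u-1}$ to the state that $z_u$
prescribes at position $a_u$. If $T=\tau$, then block $u$ lies in $R_u$ for
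every $u$.

Conversely, suppose that block $u$ lies in $R_u$ for every $u$. Since $\tau$
comes from an execution, it starts the first pass in the initial state and
starts each later pass where the previous one ends. By induction, block by block
and pass by pass, the algorithm visits all the prescribed states, so $T=\tau$.

Thus the event $T=\tau$ is the product set $R_1\times\dots\times R_m$.
Conditioned on it, the blocks are independent, and block $u$ has its original
law conditioned on $R_u$. That law depends on $\tau$ only through
$(z_{u-1},z_u)$, which gives the last assertion.
\end{proof}

\section{Multi-Pass Lower Bound for the Coin Problem}\label{sec:coin}

Let $Y_i$ be a uniform sign that is a function of the item $X_i$. For
Theorem~\ref{thm:coin}, simply $Y_i=X_i$; larger items occur only in
Section~\ref{sec:multiple} and Appendix~\ref{app:ic}. For $a<b$ put
$S_{a,b}=Y_{a+1}+\dots+Y_b$, and let $S=S_{0,n}$. The variance of $S_{a,b}$
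explained by the two surrounding snapshots is
\[
v(a,b)=\E\big[\E[S_{a,b}\mid Z_a,Z_b]^2\big]
=(b-a)-\E\big[\Var(S_{a,b}\mid Z_a,Z_b)\big].
\]
Clearly $0\le v(a,b)\le b-a$. We prove the following trade-off.

\begin{theorem}\label{thm:var}
If $v(0,n)\ge\varepsilon n$ for some $\varepsilon>0$, then
$ks\ge\frac{\varepsilon}{16}\big(\ln(\varepsilon n)-2\big)$.
\end{theorem}

Since $\ln 200+2<8$, Theorem~\ref{thm:coin} follows from Theorem~\ref{thm:var}
and the next routine claim (cf.\ \cite[Claim 6]{BGW20}).

\begin{claim}\label{cl:maj}
If $A\in\zo$ is a function of $Z_n$ and $\Pr[AS<0]\le1/16$, then
$v(0,n)\ge n/200$.
\end{claim}

\begin{proof}
H\"older's inequality gives $n=\E[S^2]\le(\E|S|)^{2/3}(\E[S^4])^{1/3}$, and
$\E[S^4]\le3n^2$. Hence $\E|S|\ge\sqrt{n/3}$. Using Cauchy--Schwarz twice,
\[
\sqrt{v(0,n)}\ge\E\big[A\cdot\E[S\mid Z_0,Z_n]\big]=\E[AS]
=\E|S|-2\,\E\big[|S|\one_{AS<0}\big]
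\ge\sqrt{\frac n3}-\frac{\sqrt n}{2}\ge\sqrt{\frac n{200}}.\qedhere
\]
\end{proof}

\subsection{Lower Bound for a Single Instance}

We first show that variance is explained at every scale.

\begin{lemma}\label{lem:scale}
For every $\ell\in[n]$, we have
$\sum_{j=\ell}^n v(j-\ell,j)\ge\ell\,\big(v(0,n)-2\ell\big)$.
\end{lemma}

\begin{proof}
Take any cuts and let $T$ be as in Lemma~\ref{lem:rect}. Conditioning on more
variables cannot increase the expected conditional variance, so that lemma gives
\[
n-v(0,n)\ge\E\big[\Var(S\mid T)\big]
=\sum_u\E\big[\Var(S_{a_{u-1},a_u}\mid Z_{a_{u-1}},Z_{a_u})\big]
=n-\sum_uv(a_{u-1},a_u).
\]
Now fix a residue $\rho$ modulo $\ell$, and cut at $0$, at $n$, and at all
positions congruent to $\rho$. The blocks are the windows $(j-\ell,j]$ with
$\ell\le j\le n$ and $j\equiv\rho$, together with at most two shorter blocks.
Hence
\[
v(0,n)\le2\ell+\sum_{\ell\le j\le n,\ j\equiv\rho}v(j-\ell,j).
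\]
Summing over the $\ell$ residues proves the lemma.
\end{proof}

Next we bound all scales at once in terms of the biases
\[
\beta_{i,j}=\E[Y_i\mid X_{<i},Z_j]\qquad(1\le i\le j\le n).
\]

\begin{lemma}\label{lem:hardy}
For $0\le L\le j\le n$, we have
$\displaystyle\sum_{\ell=1}^L\frac{v(j-\ell,j)}{\ell^2}
\le4\sum_{i=j-L+1}^{j}\E[\beta_{i,j}^2]$.
\end{lemma}

\begin{proof}
For $a<i\le j$, the pair $(Z_a,Z_j)$ is a function of $(X_{<i},Z_j)$ by
Lemma~\ref{lem:budget}(a). Therefore
$\E[Y_i\mid Z_a,Z_j]=\E[\beta_{i,j}\mid Z_a,Z_j]$. Summing over $i$ and applying
Jensen's inequality,
\[
v(a,j)=\E\big[\E[\beta_{a+1,j}+\dots+\beta_{j,j}\mid Z_a,Z_j]^2\big]
\le\E\big[(\beta_{a+1,j}+\dots+\beta_{j,j})^2\big].
\]
Set $a=j-\ell$, apply~\eqref{eq:hardy} to the sequence
$\beta_{j,j},\beta_{j-1,j},\dots,\beta_{j-L+1,j}$, and take expectations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
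Let $0\le L\le n$ be an integer. We use $\sum_{\ell\le L}1/\ell\ge\ln(L+1)$ and
Lemma~\ref{lem:scale}, and then Lemma~\ref{lem:hardy} for each $j$ with
$\min(L,j)$ in place of $L$:
\begin{equation}\label{eq:key}
v(0,n)\ln(L+1)-2L
\;\le\;\sum_{\ell=1}^L\sum_{j=\ell}^n\frac{v(j-\ell,j)}{\ell^2}
\;\le\;4\sum_{\substack{1\le i\le j\le n\\ j-i<L}}\E[\beta_{i,j}^2].
\end{equation}
The choice $L=\lfloor\varepsilon n\rfloor$ gives
\begin{equation}\label{eq:bias}
\varepsilon n\big(\ln(\varepsilon n)-2\big)
\le4\sum_{1\le i\le j\le n}\E[\beta_{i,j}^2].
\end{equation}
By~\eqref{eq:pinsker}, $\E[\beta_{i,j}^2]\le2\,\I(Y_i;X_{<i},Z_j)\le2c_{i,j}$.
So by Lemma~\ref{lem:budget}(b), the right side of~\eqref{eq:bias} is at most
$16ksn$.
\end{proof}

\subsection{Lower Bound for Multiple Instances}\label{sec:multiple}

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
Treat round $i$ of the stream as one item $X_i=(Y_i^1,\dots,Y_i^d)$, and let
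$\beta^h_{i,j}=\E[Y_i^h\mid X_{<i},Z_j]$. By Markov's inequality, at least $d/2$
of the queries $h$ are answered with error probability at most $1/16$. For each
of them, Claim~\ref{cl:maj} shows that~\eqref{eq:bias} holds for $\beta^h$ with
$\varepsilon=1/200$. The coordinates of $X_i$ are independent,
so~\eqref{eq:pinsker} and the chain rule give
\[
\sum_{h=1}^d\E\big[(\beta^h_{i,j})^2\big]
\le2\sum_{h=1}^d\I(Y_i^h;X_{<i},Z_j)\le2c_{i,j}.
\]
Summing~\eqref{eq:bias} over these queries and applying
Lemma~\ref{lem:budget}(b), we get
$\frac d2\cdot\frac n{200}(\ln n-8)\le16ksn$.
\end{proof}

\section{Multi-Pass Lower Bound for the Needle Problem}\label{sec:needle}

In this section the stream $X$, its snapshots and the numbers $c_{i,j}$ are
taken under $\bD_0$. We write $\E_\alpha$ for the average over $\alpha\in[t]$.

For $J\subseteq[n]$, let $\bD^J$ be the following distribution: draw a uniform
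needle $\alpha$ and a uniform stream, and overwrite each item with index in $J$
by $\alpha$ independently with probability $1/2$. Cut the stream at $0$, at $n$,
and at $i-1$ for every $i\in J$. Each $i\in J$ is then the first position of its
own block. Let $e(i)$ be the last position of that block.

\begin{lemma}\label{lem:local}
For every $J\subseteq[n]$, we have
$\Adv(\bD_0,\bD^J)^2\le\frac18\sum_{i\in J}c_{i,e(i)}$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:needle}}

If $n=1$, then $\bD_1=\bD_0$. If $n\ge2$ and $p>1/2$, then the claimed bound
exceeds $1$. So assume $p\le1/2$, and let $J$ contain each position
independently with probability $2p$. Then $\bD_1=\E_J[\bD^J]$.

We claim that for every $J$,
\begin{equation}\label{eq:pairs}
8\,\Adv(\bD_0,\bD^J)^2\le\sum_{h\in J}
\Big(\sum_{i\in J,\ i<h}c_{i,h-1}+\sum_{i\in J,\ i>h}c_{i,n}\Big).
\end{equation}
If $|J|\le1$, then $\bD^J=\bD_0$ because the needle is uniform, and the left
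side is zero. Otherwise, consider any $i\in J$. Either $i$ has a successor $h$
in $J$, and then $e(i)=h-1$; or $i$ is the largest element, and then $e(i)=n$
and some $h\in J$ is smaller than $i$. In both cases $c_{i,e(i)}$ appears on the
right, so~\eqref{eq:pairs} follows from Lemma~\ref{lem:local}.

Two distinct positions both lie in $J$ with probability $4p^2$. By convexity,
\eqref{eq:pairs} and Lemma~\ref{lem:budget}(b),
\[
\Adv(\bD_0,\bD_1)^2\le\E_J\big[\Adv(\bD_0,\bD^J)^2\big]
\le\frac{4p^2}{8}\sum_{h=1}^n\Big(\sum_{i<h}c_{i,h-1}+\sum_{i>h}c_{i,n}\Big)
\le2ksp^2n .
\]
This proves the theorem.\qed

\subsection{Proof of Lemma~\ref{lem:local} by Jensen's Inequality}

Let $T$ be the tuple of snapshots at the cuts, and let $P$ and $Q$ be its laws
under $\bD_0$ and $\bD^J$. Fix $\tau$ with $P(\tau)>0$. For $i\in J$, put
\[
g_i(\alpha)=t\cdot\Pr[X_i=\alpha\mid T=\tau],
\qquad\text{so that}\qquad\E_\alpha[g_i(\alpha)]=1 .
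\]
The density of $\bD^J$ with respect to $\bD_0$ at a stream $x$ is
$\E_\alpha\prod_{i\in J}\frac{1+t\one_{x_i=\alpha}}{2}$, and $Q(\tau)/P(\tau)$
is the conditional expectation of this density given $T=\tau$. The items $X_i$,
$i\in J$, lie in different blocks, so they are independent given $T=\tau$ by
Lemma~\ref{lem:rect}. By concavity of the logarithm,
\begin{equation}\label{eq:ratio}
\ln\frac{Q(\tau)}{P(\tau)}
=\ln\E_\alpha\prod_{i\in J}\frac{1+g_i(\alpha)}2
\ge\sum_{i\in J}\E_\alpha\ln\frac{1+g_i(\alpha)}2 .
\end{equation}

The function $\varphi(x)=\ln\frac{1+x}2+\frac14x\ln x$, with $0\ln0=0$, is
convex on $[0,\infty)$, since $\varphi''(x)=\frac1{4x}-\frac1{(1+x)^2}\ge0$.
Hence $\E_\alpha[\varphi(g_i(\alpha))]\ge\varphi(1)=0$, and~\eqref{eq:ratio}
yields
\[
\ln\frac{P(\tau)}{Q(\tau)}
\le\frac14\sum_{i\in J}\E_\alpha\big[g_i(\alpha)\ln g_i(\alpha)\big].
\]
The $i$-th summand is the divergence of the law of $X_i$ given $T=\tau$ from the
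uniform law. Averaging over $\tau\sim P$ gives
\[
\KL(P\|Q)\le\frac14\sum_{i\in J}\I(X_i;T)
=\frac14\sum_{i\in J}\I(X_i;Z_{i-1},Z_{e(i)})
\le\frac14\sum_{i\in J}c_{i,e(i)} .
\]
The equality is the last assertion of Lemma~\ref{lem:rect}. The final inequality
is data processing, using Lemma~\ref{lem:budget}(a). The output is a function of
$T$, so Pinsker's inequality gives $\Adv(\bD_0,\bD^J)^2\le\frac12\KL(P\|Q)$, and
the lemma follows.\qed

\appendix

\section{Omitted Proof in Section~\ref{sec:prelim}}\label{app:hardy}

We recall Elliott's proof of~\eqref{eq:hardy}, as presented in~\cite{HLP52}. Let
$A_0=0$ and $A_\ell=(x_1+\dots+x_\ell)/\ell$. Since
$x_\ell=\ell A_\ell-(\ell-1)A_{\ell-1}$,
\[
A_\ell^2-2x_\ell A_\ell=(1-2\ell)A_\ell^2+2(\ell-1)A_{\ell-1}A_\ell
\le(\ell-1)A_{\ell-1}^2-\ell A_\ell^2 .
\]
Summed over $\ell\in[L]$, the right side telescopes to $-LA_L^2\le0$. Hence
$\sum A_\ell^2\le2\sum x_\ell A_\ell
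\le2(\sum x_\ell^2)^{1/2}(\sum A_\ell^2)^{1/2}$, which
gives~\eqref{eq:hardy}.\qed

\section{The Information-Cost Form of the Coin Bound}\label{app:ic}

This appendix is not used elsewhere. Let $\sfM$ read independent uniform signs
$Y_1,\dots,Y_n$ and use \emph{private randomness}: its initial state and its
transition functions $f_{(r,j)}$ are drawn independently of each other and of
the input. In our notation, the measure used for the coin problem
in~\cite{BGL24} is
\[
\miccond(\sfM)=\sum_{1\le i\le j\le n}\I(Y_i;Z_j\mid Z_{i-1}).
\]

\begin{theorem}\label{thm:ic}
If $\E\big[\E[S\mid\sfM_{(k,n)}]^2\big]\ge\varepsilon n$ for some
$\varepsilon>0$, then
\[
\miccond(\sfM)\ge\frac{\varepsilon n}{8}
\Big(\ln\frac{\varepsilon n}{2+8\Ent(Z_0)}-1\Big).
\]
\end{theorem}

If $k\le n^\lambda$ and the starting state of each pass has entropy at most
$n^\lambda$, then $\Ent(Z_0)\le n^{2\lambda}$. For constant $\varepsilon>0$ and
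any constant $\lambda<1/2$, the bound is then $\Omega(n\log n)$. This implies
\cite[Theorem 4.2]{BGL24}.

\begin{proof}
Take $X_i=(Y_i,f_{(1,i)},\dots,f_{(k,i)})$ as the $i$-th item. On these
independent items, $\sfM$ is deterministic apart from its initial state. That
state is independent of the items and is part of every snapshot. So
Lemma~\ref{lem:budget} is unaffected, and the product set in
Lemma~\ref{lem:rect} gains one independent factor, which fixes the initial
state. Hence~\eqref{eq:key} holds, and $v(0,n)\ge\varepsilon n$ because $Z_n$
contains $\sfM_{(k,n)}$.

For $i\le j$, Lemma~\ref{lem:rect} with the set of cuts $\{0,i-1,j,n\}$ gives
$\E[Y_i\mid X_{<i},T]=\E[Y_i\mid Z_{i-1},Z_j]$. The right side is a function of
$(X_{<i},Z_j)$ by Lemma~\ref{lem:budget}(a), so it equals $\beta_{i,j}$.
By~\eqref{eq:pinsker} and the chain rule,
\[
\E[\beta_{i,j}^2]\le2\,\I(Y_i;Z_{i-1})+2\,\I(Y_i;Z_j\mid Z_{i-1}).
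\]
As in Lemma~\ref{lem:budget},
$\sum_i\I(Y_i;Z_{i-1})\le\sum_i\I(X_i;X_{<i},Z_0)\le\Ent(Z_0)$. Each $i$ occurs
in at most $L$ terms of the last sum in~\eqref{eq:key}, so
\[
\varepsilon n\ln(L+1)\le8\,\miccond(\sfM)+\big(2+8\Ent(Z_0)\big)L .
\]
Taking $L=\lfloor\varepsilon n/(2+8\Ent(Z_0))\rfloor$ finishes the proof.
\end{proof}

\end{document}
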